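Claude

*Autonomous unpublished manuscript*

UDC 517.977

MATHEMATICS

# ON AN OPEN SET OF LAGRANGE PROBLEMS WHOSE BELLMAN FUNCTIONS HAVE SINGULARITIES DENSE IN A REGION

**Abstract.** We consider Lagrange problems on a fixed time interval, with free right end, running cost independent of the control, and dynamics affine in a control that ranges over a convex body. For six state variables and five controls we construct a polynomial problem whose Bellman function is nondifferentiable on a dense subset of an open region. This property survives all $C^4$-small perturbations of the dynamics and running cost within this class, and all $C^2$-small perturbations of the control body. Thus, in this class, continuous differentiability outside a closed set of measure zero is not a generic property of the Bellman function.

We minimize the functional

$$I=\int_{t_0}^{0}f^0(t,y)\,dt,\qquad -1\le t_0<0, \tag{1}$$

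over the solutions of the system

$$\dot y=f(t,y)+G(t,y)u,\qquad u(t)\in Q,\qquad y(t_0)=y_0. \tag{2}$$

Here $y\in\mathbb R^n$, the data $f,G,f^0$ are smooth, $Q$ is compact and convex, and $y(0)$ is free. All trajectories considered below stay in a fixed bounded set. The minimum over measurable controls is therefore attained, and piecewise continuous controls give the same infimum. Its value $V(t_0,y_0)$, the Bellman function, is locally Lipschitz.

Krotov's sufficient conditions $(^{1})$ verify optimality by means of a smooth function $\varphi(t,y)$. When one function has to serve for all initial positions, it is essentially $-V$, which is seldom smooth. Boltyanskii $(^{2})$ allowed a piecewise smooth exceptional set. Khrustalev $(^{3})$ allowed any locally Lipschitz $\varphi$ that is continuously differentiable outside a closed set $P$ of measure zero. We ask whether this last class contains the Bellman function, at least for data in general position.

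For problems (1), (2) the answer is negative. For $n=6$ and $Q\subset\mathbb R^5$ we find a nonempty **open** set of data $(f,G,f^0,Q)$ for which the points of nondifferentiability of $V$ are dense in a fixed open region. Openness is meant within the class (1), (2): there is no terminal cost, and $f^0$ does not depend on $u$. The theorem is stated in Section 5.

Several earlier results point in the opposite direction. For smooth regular variational problems, $V$ is smooth outside a closed null set $(^{4})$. Sub-Riemannian distances and value functions with quadratic control cost are smooth on open dense sets $(^{5,6})$. The authors of $(^{7})$ note that the singular set can be dense in special cases, and show that in their setting it is generically nowhere dense. For bounded controls, generic regularity is known for planar time-optimal syntheses $(^{8})$ and for individual time-optimal trajectories with one input $(^{9})$.

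The closest negative results begin with Fuller's example $(^{10})$. Chattering of extremals can be stable under perturbation $(^{11,12})$, and so can their chaotic behaviour $(^{13})$; on the separate question of optimality see $(^{14})$. I know of no earlier finite-horizon example in which density of the singularities of $V$ is stable. The rescaling used below comes from the theory of Fuller's problem. It leads to a discounted problem, and such problems are known to admit chaotic optimal policies $(^{15})$. Our policy imitates expansion in a noninteger base $(^{16})$.

The mechanism is as follows. The adjoint vector vanishes at $t=0$, whatever the data. In our construction this makes the problem nearly self-similar at that instant, and a small perturbation remains small on every scale. The optimal control rotates almost uniformly in the time $\ln(1/|t|)$. Once in each revolution it has to choose a sign. These signs behave like the digits of one initial coordinate, and $V$ has a corner wherever a digit changes.

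## 1. Construction of the problem

Identify $\mathbb R^5$ with $\mathbb C^2\times\mathbb R$, with the real scalar product $\langle\cdot,\cdot\rangle$. For $u=(u_1,u_2,u_3)$ write $\hat u=(u_1,u_2)$. Let $a$ be a large integer, to be fixed in Lemma 2, and put

$$\beta=\tfrac54,\qquad T=\ln\beta,\qquad \nu=2\pi/T,\qquad N=a^2,\qquad \ell=\nu/a^2,$$

$$\Lambda_1=1-i\nu,\qquad \Lambda_2=1+a-iN\nu,\qquad \lambda=|\Lambda_2|^2,\qquad A=\frac{\lambda}{40a}.$$

We assume $3\ell<\pi/2$. Let $M$ be the invertible operator that multiplies the three components by $2|\Lambda_1|^2+2\bar\Lambda_1$, $\;2|\Lambda_2|^2+2\bar\Lambda_2$ and $2A$. The unperturbed problem has state $y=(w,\zeta)\in\mathbb R^5\times\mathbb R$ and data

$$\dot w=u,\qquad \dot\zeta=\langle w,Mu\rangle,\qquad f^0=\zeta. \tag{3}$$

Choose a smooth function $\rho\ge0$ on $\mathbb C$, with compact support in the sector $\{e_1\ne0,\ |\arg e_1|\le\ell\}$, such that $\int_{-T/2}^{T/2}\rho(e^{i\nu\tau})\,d\tau=1$. Put

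$$b(e)=\rho(e_1)\,(0,e_1^N,1),\qquad Q_\varepsilon=\operatorname{conv}\{(e,0)\pm\varepsilon b(e):\ e\in\mathbb C^2,\ |e|=1\}.$$

**Definition 1.** An *$\varepsilon$-problem* is the problem of minimizing $\int_{t_0}^0\zeta\,dt$ for a system

$$\dot w=u+h+Bu,\qquad \dot\zeta=\langle w,Mu\rangle+h^0,\qquad u\in Q. \tag{4}$$

Here $h,B,h^0$ are functions of $(t,y)$ with norms at most $\varepsilon^3$ in $C^2([-1,0]\times\mathbb R^6)$, and $Q$ is a compact convex set at Hausdorff distance at most $\varepsilon^3$ from $Q_\varepsilon$.

In Section 5 every small perturbation of (3) is brought to the form (4). Except in Section 2, constants may depend on $a$ and $\rho$, and $o(1)$ refers to $\varepsilon\to0$. All estimates are uniform over the $\varepsilon$-problems, initial positions and optimal trajectories under consideration.

Introduce the variables

$$s=-t,\qquad \tau=\ln(t_0/t),\qquad z=w/s,\qquad Z=(Z_1,Z_2)=(-\Lambda_1z_1,-\Lambda_2z_2).$$

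A prime denotes $d/d\tau$, and arguments of $z$ refer to $\tau$. We consider initial positions for which $z(0)$ belongs to

$$K=\{z:\ |Z_1+1|\le\varepsilon,\ \ |Z_2|\le\lambda\varepsilon,\ \ |z_3|\le\tfrac52\varepsilon\}.$$

We shall use the notation $(\mathcal I_cg)(\tau)=\int_0^\infty e^{-c\varsigma}g(\tau+\varsigma)\,d\varsigma$. When $e^{-c\tau}g\to0$, we have $\mathcal I_c(g'-cg)=-g$.

Along an optimal trajectory, the adjoint vector is the gradient of the remaining cost with respect to the current state, the control being frozen. Write it as $(s^2p,\,s\gamma)$. The state and adjoint equations become

$$\begin{aligned}
z'&=z+u+h+Bu, & p'&=2p-\gamma(Mu+h^0_w)-s\,(h+Bu)_w^{\mathsf T}p,\\
\zeta'&=s^2\langle z,Mu\rangle+sh^0, & \gamma'&=\gamma-1-s\gamma h^0_\zeta-s^2\langle p,(h+Bu)_\zeta\rangle .
\end{aligned}\tag{5}$$

By the maximum principle, for almost every $\tau$ the control minimizes $\langle\sigma,u\rangle$ over $Q$, where

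$$\sigma=p+B^{\mathsf T}p+\gamma M^{\mathsf T}z.$$

The adjoint vector vanishes at $t=0$, so it is $O(s)$ by Gronwall's inequality. Integrating the adjoint equations from $t=0$ then gives

$$\gamma=1+O(\varepsilon^3),\qquad p=\mathcal I_2(Mu)+O(\varepsilon^3). \tag{6}$$

We compare the $\varepsilon$-problem with the *discounted problem* having the same $z(0)$:

$$J=\int_0^\infty e^{-3\tau}\bigl(|Z|^2-2\langle Z,\hat u\rangle+1+Az_3^2\bigr)d\tau\to\min,\qquad z'=z+u,\quad u\in Q_\varepsilon. \tag{7}$$

Take controls with values in $Q$ and $Q_\varepsilon$ that differ by at most $\varepsilon^3$, and put $s_0=-t_0$. The corresponding solutions $w$ of (4) and (3) are $O(s_0)$ and differ by $O(\varepsilon^3s_0)$. Along the first of them, $h^0$ differs from $h^0(t_0,y_0)$ by $O(\varepsilon^3s_0)$. Use $I=s_0\zeta(t_0)+\int s\dot\zeta\,dt$ and the identity, valid for $z'=z+u$,

$$2\int_0^\infty e^{-3\tau}\langle z_j,u_j\rangle\,d\tau=\int_0^\infty e^{-3\tau}|z_j|^2d\tau-|z_j(0)|^2.$$

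They give $I=\mathrm{const}+s_0^3\,(J+O(\varepsilon^3))$, with a constant independent of the control.

Consequently, **the pointwise projection of an optimal control onto $Q_\varepsilon$ is optimal in (7) to within $O(\varepsilon^3)$, for every $t_0$.** On bounded intervals of $\tau$, the two trajectories $z$ differ by $O(\varepsilon^3)$. On such intervals (6) and the identity $z+\mathcal I_2u=\mathcal I_2z$ also give

$$\sigma_j=-2Z_j-2\bar\Lambda_j\mathcal I_2(Z_j-u_j)+O(\varepsilon^3)\quad(j=1,2),\qquad \sigma_3=2A\,\mathcal I_2z_3+O(\varepsilon^3), \tag{8}$$

where the right sides are computed for the projected control and its trajectory in (7).

## 2. Basic lemmas

We begin with the discrete problem that produces the digits.

**Lemma 1.** *Let $|c|\le3$, and let the numbers $m_k\in[-1,1]$, $k\ge0$, minimize*

$$D=\sum_{k\ge0}\beta^{-3k}\Bigl(\frac{c_k^2}{100}-m_k^2\Bigr),\qquad c_0=c+m_0,\quad c_k=\beta c_{k-1}+m_k.$$

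*Then every $m_k$ equals $\pm1$, and $|c_0|\le2$.*

**Proof.** As a function of $m_k$ alone, $D$ is quadratic with leading coefficient $\beta^{-3k}(5/100-1)<0$. Hence $m_k=\pm1$, and the sequence minimizes $\sum\beta^{-3k}c_k^2$ among sequences of signs. If $|c|\le1$, there is nothing more to prove. By symmetry it remains to exclude the case $c>1$, $m_0=1$.

Construct a competitor $\tilde c_k$ by choosing each sign opposite to that of the number to which it is added (either sign if this number is zero). While $\tilde c_k>1$, all the signs chosen are $-1$, so $c_k\ge\tilde c_k$. From the first index with $\tilde c_k\le1$ onward, $|\tilde c_k|\le1$. Therefore

$$\sum_{k\ge0}\beta^{-3k}(c_k^2-\tilde c_k^2)\ge4c-\sum_{k\ge1}\beta^{-3k}=4c-\tfrac{64}{61}>0,$$

contrary to minimality. ∎

Put $\theta_*(\tau)=\nu\tau-\pi$ and $r(\tau)=\rho(e^{i\theta_*(\tau)})$. The function $r$ is a train of pulses of mass 1, supported within $a^{-2}$ of the points $\tau_k=(k+\frac12)T$. The *limit problem* is to minimize

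$$J_0=\int_0^\infty e^{-3\tau}\bigl(|X-v_1|^2+|R-v_2|^2-2m\operatorname{Re}R+Aq^2\bigr)d\tau \tag{9}$$

for the system

$$X'=\Lambda_1(X-v_1),\qquad R'=-aR+\Lambda_2(R-v_2-m),\qquad q'=q+m, \tag{10}$$

with prescribed initial values. Here $X,R,v_2$ are complex, $v_1$ is purely imaginary, $q,m$ are real, and $|m|\le r$. All these functions belong to $\mathcal H=L^2(e^{-3\tau}d\tau)$. Define

$$\Pi=\mathcal I_{a+3}m,\qquad S=-2\operatorname{Re}R+2(1+a)\Pi+2A\,\mathcal I_2q.$$

**Lemma 2.** *Let $a$ be sufficiently large, and let $|X(0)|\le1$, $|R(0)|\le\lambda$, $|q(0)|\le\frac52$. Then the limit problem has a minimizer. For all minimizers the functions $X,R,v_1,v_2$ are uniformly bounded, $R-v_2=\bar\Lambda_2\Pi$, and*

$$|\operatorname{Re}X(T)|<1,\qquad |R(T)|<\lambda,\qquad |q(T)|<\tfrac52. \tag{11}$$

*Moreover, for each minimizer there is a sign $\eta$ such that $\eta S(\tau)\le-2$ for $|\tau-T/2|\le3a^{-2}$.*

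**Proof.** In this proof $o(1)$ refers to $a\to\infty$, uniformly in $m$ and in the initial values.

*The variable $X$.* Write $X-v_1=x+i\xi_1$, where $x=\operatorname{Re}X$ and $\xi_1$ is a free real control. Then $x'=x+\nu\xi_1$. If $\alpha>0$ solves $\nu^2\alpha^2+\alpha=1$, differentiation of $\alpha e^{-3\tau}x^2$ gives

$$\int_0^\infty e^{-3\tau}(x^2+\xi_1^2)\,d\tau=\alpha x(0)^2+\int_0^\infty e^{-3\tau}(\xi_1+\nu\alpha x)^2d\tau.$$

So the minimum is attained exactly when $\xi_1=-\nu\alpha x$. Then $x=x(0)e^{\omega_-\tau}$, where

$$\omega_\pm=\tfrac32\pm\sqrt{\tfrac14+\nu^2},\qquad \omega_-<0.$$

This proves the assertions about $X$ and $v_1$.

*The variable $R$.* Take $\xi_2=\Lambda_2(R-v_2)$ as a free control. Differentiation of $e^{-3\tau}\Pi\operatorname{Re}R$ shows that the remaining part of $J_0$ equals

$$\lambda^{-1}\int_0^\infty e^{-3\tau}|\xi_2-\lambda\Pi|^2d\tau+J_1(m),$$

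$$J_1(m)=\int_0^\infty e^{-3\tau}\bigl(Aq^2-\lambda\Pi^2+2(1+a)\Pi m\bigr)d\tau-2\Pi(0)\operatorname{Re}R(0).$$

For large $a$ we have $|\Pi|\le2$ and $|q|\le\frac{15}2e^\tau$. The functional $J_1$ is weak-star continuous on the compact set $\{|m|\le r\}$, so it attains its minimum. At a minimizer of $J_0$ we have $\xi_2=\lambda\Pi$, that is,

$$R-v_2=\bar\Lambda_2\Pi,\qquad R'=-aR+\lambda\Pi-\Lambda_2m. \tag{12}$$

Hence $R$ and $v_2$ are bounded, and $|R(T)|\le e^{-aT}\lambda+2\lambda/a+\sqrt\lambda<\lambda$.

*The variable $q$.* Let $m_k$ be the integral of $m$ over the $k$-th pulse. Define $c_k$ as in Lemma 1, with $c=\beta^{1/2}q(0)$, so that $|c|<3$. In the gap before the $k$-th pulse,

$$\Pi(\tau)=e^{-(a+3)(\tau_k-\tau)}(m_k+o(1)). \tag{13}$$

In the gap after it, $q(\tau)=c_ke^{\tau-\tau_k}+o(1)e^\tau$. Each pulse has length at most $2a^{-2}$. Also $a^2/\lambda\to0$ and $a\Pi(0)\to0$. It follows that

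$$\frac{2a}{\lambda}J_1=\int_0^\infty e^{-3\tau}\Bigl(\frac{q^2}{20}-2a\Pi^2\Bigr)d\tau+o(1)=\mathrm{const}+\beta^{-3/2}D+o(1),$$

where the constant depends only on $q(0)$.

Every sequence $m_k\in[-1,1]$ arises from an admissible $m$, and $D$ is continuous on the compact product $[-3,3]\times[-1,1]^{\mathbb N}$. Thus, as $a\to\infty$, minimizers can accumulate only at minimizers of $D$. Lemma 1 gives

$$|m_0|=1+o(1),\qquad |q(T)|\le2\beta^{1/2}+o(1)<\tfrac52.$$

*The sign.* Let $|\tau-T/2|\le3a^{-2}$. Integrating (12) with the help of (13) gives $(2a/\lambda)\operatorname{Re}R(\tau)=m_0+o(1)$. Therefore

$$\frac a\lambda S=-m_0+\frac1{20}\mathcal I_2q+o(1),\qquad |\mathcal I_2q|\le\tfrac{15}2\beta<10.$$

Since $\lambda/a\to\infty$, we may take $\eta=\operatorname{sign}m_0$. ∎

From now on $a$ and $\rho$ are fixed.

## 3. Structure of the optimal trajectories

Choose $C_1$ so that all minimizers in Lemma 2 satisfy

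$$|2R-2\bar\Lambda_2\Pi|+|2A\,\mathcal I_2q|\le C_1-1\quad\text{on }[0,2T].$$

**Definition 2.** For $\eta=\pm1$, let $\Sigma^\eta$ be the compact set of vectors $\sigma$ such that $1\le|\sigma_1|\le3$, $\ |\sigma_2|+|\sigma_3|\le C_1\varepsilon$, and at least one of the inequalities

$$|\arg(-\sigma_1)|\ge2\ell,\qquad \eta\,\bigl\langle\sigma,(0,e^{iN\arg(-\sigma_1)},1)\bigr\rangle\le-\varepsilon \tag{14}$$

holds. Here $\arg$ is the principal value.

**Lemma 3.** *For small $\varepsilon$, every optimal trajectory of an $\varepsilon$-problem with $z(0)\in K$ has the following properties.*

*1) The function $-\sigma_1$ has a continuous argument $\theta(\tau)$, with $\theta(0)=-\pi+o(1)$ and $\theta(\tau)\to\infty$. Uniformly for $\tau\ge0$,*

$$(Z,z_3)=(e^{i\theta},0,0)+o(1),\qquad \sigma=-2(e^{i\theta},0,0)+o(1).$$

*2) There is a unique sequence of signs $\eta_0,\eta_1,\dots$ such that $\sigma(\tau)\in\Sigma^{\eta_k}$ whenever $|\theta(\tau)-2\pi k|\le3\pi/2$.*

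**Proof.** We first treat one revolution. We claim that there are a time $T_1=T+o(1)$ and a sign $\eta$ such that $z(T_1)\in K$ and, on $[0,T_1]$,

$$(Z,z_3)=(e^{i\theta_*},0,0)+o(1),\qquad \sigma=-2(e^{i\theta_*},0,0)+o(1),\qquad \sigma\in\Sigma^\eta. \tag{15}$$

It suffices to prove this along a subsequence of an arbitrary sequence of optimal trajectories with $\varepsilon\to0$.

Pass to the projected controls and their trajectories in (7). By Carathéodory's theorem and measurable selection,

$$u(\tau)=\mathsf E\,[(e,0)+\varepsilon\chi b(e)],$$

where $\mathsf E$ is an average, depending measurably on $\tau$, over finitely many pairs with $|e|=1$ and $\chi=\pm1$. Put

$$Z_1=e^{i\theta_*}(1+\varepsilon X),\qquad Z_2=\varepsilon e^{iN\theta_*}R,\qquad z_3=\varepsilon q,$$

$$e_1=e^{i\theta_*}(1+\varepsilon v_1),\qquad e_2=\varepsilon e^{iN\theta_*}v_2,$$

$$m=\mathsf E[\chi\rho(e_1)],\qquad \tilde m=e^{-iN\theta_*}\mathsf E[\chi\rho(e_1)e_1^N].$$

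Direct substitution gives the exact relations

$$X'=\Lambda_1(X-\mathsf Ev_1),\qquad R'=-aR+\Lambda_2(R-\mathsf Ev_2-\tilde m),\qquad q'=q+m,$$

$$\varepsilon^{-2}J=\int_0^\infty e^{-3\tau}\bigl(\mathsf E|X-v_1|^2+\mathsf E|R-v_2|^2-2\langle R,\tilde m\rangle+Aq^2\bigr)d\tau. \tag{16}$$

The functions $m,\tilde m$ are uniformly bounded. Since $b$ is Lipschitz and $|e|=1$,

$$|m-r\,\mathsf E\chi|+|\tilde m-r\,\mathsf E\chi|\le C\varepsilon\,\mathsf E|v|,\qquad 2\operatorname{Re}v_1=-\varepsilon|v|^2. \tag{17}$$

We may assume that the initial values of $X,R,q$ converge. Their limits satisfy the hypotheses of Lemma 2. Let $J_*$ be the corresponding minimum of $J_0$.

*Upper bound.* Take a minimizer $(v_1,v_2,m)$ of the limit problem. Let $e$ be the normalization of the vector $(e^{i\theta_*}(1+\varepsilon v_1),\,\varepsilon e^{iN\theta_*}v_2)$. Since $v$ is bounded and $v_1$ is imaginary, normalization changes this vector by $O(\varepsilon^2)$. Use in (7) the control $(e,0)+\varepsilon(m/r)b(e)$, with $m/r=0$ where $r=0$. The resulting $X,R,q$ differ from those of the minimizer by $o(1)e^\tau$, and $e^\tau\in\mathcal H$. Hence $\min J\le\varepsilon^2(J_*+o(1))$. The projected controls are optimal to within $O(\varepsilon^3)$, so for them too

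$$\limsup\varepsilon^{-2}J\le J_*.$$

*Passage to the limit.* Let $d^2$ be the contribution of the first two terms in (16). The equations for $X,R$ and Young's convolution inequality give

$$\|X\|_{\mathcal H}+\|R\|_{\mathcal H}\le C(1+d).$$

Thus $\varepsilon^{-2}J\ge d^2-C(1+d)$, and $d$ is bounded. So is $\int e^{-3\tau}\mathsf E|v|^2d\tau$.

Along a subsequence, $X,R,\mathsf Ev,m,\tilde m$ converge weakly in $\mathcal H$, and $X,R,q$ converge locally uniformly. By (17), the limit of $\mathsf Ev_1$ is imaginary, while $m$ and $\tilde m$ have a common real limit bounded by $r$. The limit is therefore admissible in (9), (10).

The first two terms of (16) are lower semicontinuous, by Jensen's inequality and weak convergence. The last two converge, because their tails are uniformly small: $\tilde m$ is bounded, $R$ is bounded in $\mathcal H$, and $|q|\le Ce^\tau$. Hence the limit is a minimizer of $J_0$. We now denote it by $X,R,q,v,m$.

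*The vector $\sigma$.* Since $e^\tau\in\mathcal H$, weak convergence allows passage to the limit in the integrals in (8), uniformly on $[0,2T]$. By (12),

$$R-v_2-m=\bar\Lambda_2\Pi-m=\Pi'-(2-iN\nu)\Pi,$$

and so $\mathcal I_{2-iN\nu}(R-v_2-m)=-\Pi$. We obtain

$$\sigma_1\to-2e^{i\theta_*},\qquad \sigma_2/\varepsilon\to e^{iN\theta_*}(-2R+2\bar\Lambda_2\Pi),\qquad \sigma_3/\varepsilon\to2A\,\mathcal I_2q.$$

In particular, the scalar product in (14), divided by $\varepsilon$, tends to $S$. During the first revolution, the first inequality in (14) can fail only when $|\tau-T/2|\le3a^{-2}$. There the second inequality holds, with the sign given by Lemma 2. This proves (15) for any $T_1=T+o(1)$.

*Return to $K$.* On $[0,2T]$ the actual trajectory differs from that of (7) by $O(\varepsilon^3)$, so its rescaled coordinates have the same limits. By continuity there is $T_1=T+O(\varepsilon)$ at which its coordinate $Z_1$ is real and negative. At that time

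$$\frac{|Z_1+1|}\varepsilon\to|\operatorname{Re}X(T)|,\qquad \frac{|Z_2|}\varepsilon\to|R(T)|,\qquad \frac{z_3}\varepsilon\to q(T).$$

By (11), $z(T_1)\in K$. The claim is proved.

The remaining part of an optimal trajectory is optimal, and the claim is uniform in $t_0$. We may therefore apply it repeatedly, which gives 1). The times with $|\theta-2\pi k|<2\ell$ all lie in the revolution numbered $k$; let $\eta_k$ be its sign. When $2\ell\le|\theta-2\pi k|\le3\pi/2$, the vector $\sigma$ belongs to both sets $\Sigma^\pm$. When $\theta=2\pi k$, it belongs to only one. This gives 2). ∎

We call $(\eta_k)$ the *code* of the optimal trajectory. It is determined by the trajectory, since (4) can be solved for $u$.

**Remark 1.** For a fixed $\varepsilon$-problem and fixed $t_0$, each $\eta_k$ is a continuous function of the optimal trajectory in the uniform topology. Indeed, if trajectories converge uniformly, their controls converge weak-star. The adjoint equations are affine in $u$, so the functions $\sigma$ converge locally uniformly in $\tau$. It remains to read $\eta_k$ from (14) at a time when the limit trajectory has $\theta=2\pi k$.

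## 4. Separation of trajectories by their codes

For a compact convex set $Q$ put $H(\sigma)=\min_{u\in Q}\langle\sigma,u\rangle$. We call $Q$ a *smooth convex body* if $H$ is of class $C^2$ away from the origin and its Hessian has rank 4 there. Such bodies are compared in the $C^2$ norm of $H$ on the unit sphere. For them the maximum principle reads $u=\nabla H(\sigma)$ when $\sigma\ne0$. Put

$$U(\sigma)=(-\hat\sigma/|\hat\sigma|,\,0).$$

**Lemma 4.** *For every small $\varepsilon$ there is a nonempty open set $\mathcal Q_\varepsilon$ of smooth convex bodies, at Hausdorff distance less than $\varepsilon^3$ from $Q_\varepsilon$, with the following property. On each of the sets $\Sigma^\pm$, the supremum norm and the Lipschitz constant of $\nabla H-U$ are $o(1)$, uniformly over $\mathcal Q_\varepsilon$.*

**Proof.** Let

$$H^\eta(\sigma)=\min_{|e|=1}\langle\sigma,(e,0)+\varepsilon\eta b(e)\rangle.$$

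For $\varepsilon=0$ and $\hat\sigma\ne0$, the minimum point is unique and nondegenerate. By the implicit function theorem, on any compact set where $\hat\sigma\neq0$ the function $H^\eta$ is smooth for small $\varepsilon$, and $\nabla H^\eta\to U$ in $C^1$.

The function $H_\varepsilon$ belonging to $Q_\varepsilon$ is $\min(H^+,H^-)$. We show that it equals $H^\eta$ in the $\varepsilon^2$-neighborhood of $\Sigma^\eta$. Let $\sigma$ lie in this neighborhood, and let $(e,0)+\varepsilon\chi b(e)$, $\chi=\pm1$, be a minimum point. Then $e_1=e^{i\arg(-\sigma_1)}+o(1)$. If $\rho(e_1)=0$, the sign $\chi$ is immaterial. Otherwise $|\arg e_1|\le\ell$, which excludes the first alternative in (14) for the nearby point of $\Sigma^\eta$. Since $\sigma_2=O(\varepsilon)$, the second alternative gives

$$\eta\langle\sigma,(0,e_1^N,1)\rangle\le-\varepsilon+o(\varepsilon)<0.$$

Hence $\chi=\eta$.

Now fix $\varepsilon$. Average $H_\varepsilon$ over rotations, with a smooth probability density concentrated near the identity, and subtract a small positive multiple of $|\sigma|$. The resulting functions belong to smooth convex bodies. They approximate $H_\varepsilon$ uniformly on the sphere, and approximate $H^\eta$ in $C^2$ on a neighborhood of $\Sigma^\eta$.

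We can thus make the Hausdorff distance less than $\varepsilon^3$, and make the supremum norm and Lipschitz constant of $\nabla H-\nabla H^\eta$ on $\Sigma^\eta$ less than $\varepsilon$, for both signs. These open conditions define $\mathcal Q_\varepsilon$. ∎

**Lemma 5.** *Let $\varepsilon$ be small, and consider an $\varepsilon$-problem with $Q\in\mathcal Q_\varepsilon$. Let two optimal trajectories start at the same time from distinct points with $z(0)\in K$ and $|\zeta|\le1$. If these points differ only in the coordinate $w_3$, then the codes are different.*

**Proof.** Put $Y=(z,p,\gamma,\varepsilon\zeta)$. We compare (5) with the autonomous system $Y'=\mathcal V(Y)$ given by

$$z'=z+u,\qquad p'=2p-\gamma Mu,\qquad \gamma'=\gamma-1,\qquad (\varepsilon\zeta)'=0,\qquad u=U(p+\gamma M^{\mathsf T}z). \tag{18}$$

On its invariant hyperplane $\gamma=1$, put $\psi_j=(p+M^{\mathsf T}z)_j+2Z_j$ for $j=1,2$. Then

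$$Z_j'=Z_j-\Lambda_ju_j,\qquad \psi_j'=2\psi_j+2\bar\Lambda_j(Z_j-u_j),\qquad \hat u=\frac{2Z-\psi}{|2Z-\psi|}.$$

So (18) has the periodic orbit

$$\Gamma:\qquad Z=(e^{i\nu\tau},0),\quad \psi=0,\quad \gamma=1,\quad z_3=p_3=\varepsilon\zeta=0.$$

By Lemma 3 and (6), both optimal trajectories remain within $o(1)$ of $\Gamma$ for all $\tau$.

*Linearization.* System (18) commutes with simultaneous rotation of $z_1$ and $p_1$. In the frame rotating with speed $\nu$, its linearization along $\Gamma$ is therefore a constant matrix $\mathcal L$.

The variations of $\gamma,z_3,p_3,\varepsilon\zeta$ satisfy closed scalar equations with exponents $1,1,2,0$. When the variation of $\gamma$ is zero, the second complex components satisfy

$$Z_2'=(1-\Lambda_2)Z_2+\tfrac12\Lambda_2\psi_2,\qquad \psi_2'=(2+\bar\Lambda_2)\psi_2.$$

Their exponents have real parts $-a$ and $3+a$. For the first components write $Z_1=1+X$, $x=\operatorname{Re}X$, $\psi_1=g_1+ig_2$. Then

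$$x'=x+\tfrac\nu2g_2,\qquad g_1'=2x+2g_1,\qquad g_2'=2\nu x-\nu g_1+3g_2, \tag{19}$$

and $\operatorname{Im}X$, the direction tangent to $\Gamma$, adds an exponent 0. The characteristic polynomial of (19) is

$$(\omega-3)\bigl((\omega-1)(\omega-2)-\nu^2\bigr),$$

with roots $3,\omega_+,\omega_-$. By the first and third equations, no eigenvector of (19) has $x=0$.

The space thus splits into invariant subspaces $E_-$ and $E_+$, on which the real parts of the spectrum are at most 0 and at least 1, respectively. Let $E_0$ be the subspace on which the variations of $Z$ and $\zeta$ vanish. On $E_-$ the variations of $\gamma,z_3,p_3,\psi_2$ vanish, and $(x,g_1,g_2)$ lies on the eigenline of $\omega_-$. Hence

$$E_0\cap E_-=\{0\}.$$

Write $W=W_-+W_+$ according to the splitting. Choose a scalar product for which $E_-\perp E_+$ and

$$(\mathcal LW_-,W_-)\le\tfrac14|W_-|^2,\qquad (\mathcal LW_+,W_+)\ge\tfrac34|W_+|^2.$$

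There is $c_*>0$, independent of $\varepsilon$, such that $E_0$ lies in the cone $|W_+|\ge c_*|W_-|$.

*Comparison of the trajectories.* Suppose the codes coincide. Let $\vartheta$ be a continuous argument of $Z_1$ along the first trajectory. Lemmas 3 and 4 give $u_1=Z_1+o(1)$, so $\vartheta'=\nu+o(1)$. Let $W$ be the difference of the two vectors $Y$, with its components $z_1,p_1$ rotated through $-\vartheta$. Then $0\ne W(0)\in E_0$.

Fix a small $\kappa>0$, and consider the initial interval on which $|W|\le\kappa$. On it the two angles $\theta$ differ by less than $\pi/2$. By Lemma 3 and equality of the codes, at each time the two vectors $\sigma$ lie in a common set $\Sigma^\eta$. By Lemma 4, replacing $\nabla H$ by $U$ changes the difference of the controls by $o(1)|W|$.

The terms containing $h,B,h^0$ contribute $O(\varepsilon^2)|W|$ to the difference of the equations; one power of $\varepsilon$ is lost because the coordinate is $\varepsilon\zeta$. The equation for $\varepsilon\zeta$ contributes $O(\varepsilon)|W|$. Consequently

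$$|W'-\mathcal LW|\le(C\kappa+o(1))\,|W|.$$

Take first $\kappa$ and then $\varepsilon$ small. The derivative of $|W_+|-c_*|W_-|$ is then positive on the boundary of the cone away from the origin, and $|W_+|'\ge\frac12|W_+|$ inside the cone. So $W$ stays in the cone and reaches the sphere $|W|=\kappa$ in finite time. At that time

$$|W_+|\ge\frac{c_*\kappa}{1+c_*}.$$

On the other hand, both trajectories are within $o(1)$ of the circle $\Gamma$, whose tangent lies in $E_-$. Hence $|W_+|\le C\kappa^2+o(1)$. For small $\kappa$, and then small $\varepsilon$, these inequalities are incompatible. ∎

## 5. The Bellman function and the sufficient conditions

Fix $\varepsilon$ so small that Lemmas 3–5 hold, that $|z|\le1$ on $K$, and that all bodies of $\mathcal Q_\varepsilon$ lie in the ball $|u|\le2$. Choose $Q_*\in\mathcal Q_\varepsilon$ whose function $H$ is a polynomial on the unit sphere. This is possible by approximation in $C^2$. The body $Q_*$ is semialgebraic, and its boundary is real analytic and positively curved.

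**Theorem.** *There exist a closed ball $\mathcal B\subset\mathbb R^6$, a nonempty open set $O\subset(-1,0)\times\mathcal B$ and a number $\delta>0$ with the following property. Let $f,G,f^0$ differ from the polynomial data (3) by less than $\delta$ in $C^4([-1,0]\times\mathcal B)$, and let $Q$ be a smooth convex body within $\delta$ of $Q_*$. Then all trajectories of (2) issuing from $O$ stay in $\mathcal B$, and for problem (1), (2) the following hold on every nonempty section $O(t_0)=\{y_0:(t_0,y_0)\in O\}$.*

*1) The points at which $V(t_0,\cdot)$ is not differentiable are dense in $O(t_0)$.*

*2) On no nonempty open subset of $O(t_0)$ can an optimal trajectory be chosen to depend continuously on $y_0$ in the uniform topology.*

*3) Every optimal control, after modification on a null set, is continuous on $[t_0,0)$ and has no limit as $t\to0$. In particular, no piecewise continuous control is optimal.*

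**Proof.** *Reduction to an $\varepsilon$-problem.* Choose $\varrho$ so that all trajectories of (3) with $|y_0|\le2$ and $|u|\le2$ satisfy $|y|\le\varrho$. Let $\mathcal B$ be the ball of radius $\varrho+4$. Let $O$ be any nonempty open set whose closure is a compact subset of

$$O_1=\{(t,w,\zeta):\ -1<t<0,\ \ w/|t|\in\operatorname{int}K,\ \ |\zeta|<1\}.$$

For the perturbed data introduce new state coordinates

$$w^{\rm new}=(M^{\mathsf T})^{-1}G^{\mathsf T}\nabla_yf^0,\qquad \zeta^{\rm new}=f^0. \tag{20}$$

For the data (3) this map is the identity. As $\delta\to0$ it tends to the identity in $C^3$. For small $\delta$ it is therefore, at each $t$, a diffeomorphism of $\mathcal B$ onto a set containing the ball of radius $\varrho+3$, and it carries $O$ into $O_1$.

In the new coordinates the running cost is $\zeta$, and

$$\dot\zeta=f^0_t+\langle\nabla_yf^0,f\rangle+\langle G^{\mathsf T}\nabla_yf^0,u\rangle=h^0+\langle w,Mu\rangle.$$

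So the system has the form (4), with $h,B,h^0\to0$ in $C^2$ as $\delta\to0$. Multiply these three functions by a fixed cutoff equal to 1 for $|y|\le\varrho+1$ and to 0 for $|y|\ge\varrho+2$. For small $\delta$ we obtain an $\varepsilon$-problem with $Q\in\mathcal Q_\varepsilon$. Its trajectories from $O_1$ stay in $|y|\le\varrho+1$ and are unaffected by the cutoff. All three assertions are invariant under (20), so we prove them for this $\varepsilon$-problem in $O_1$.

*Assertion 2).* Every nonempty open subset of a section contains a nondegenerate segment parallel to the $w_3$ axis. Suppose optimal trajectories can be chosen continuously along such a segment. By Remark 1, each $\eta_k$ is constant on it. The trajectories from its two ends then have the same code, contrary to Lemma 5.

*Assertion 1).* Let $u$ be optimal from $y_0$. The cost of this frozen control is a continuously differentiable function of the initial point. It majorizes $V(t_0,\cdot)$ and equals it at $y_0$. If $V(t_0,\cdot)$ is differentiable at $y_0$, all optimal trajectories from $y_0$ therefore have the same initial adjoint vector, namely $\nabla_yV(t_0,y_0)$.

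By Lemma 3, $\sigma\neq0$ along these trajectories, and there system (5) with $u=\nabla H(\sigma)$ is locally Lipschitz. Hence the optimal trajectory from $y_0$ is unique.

Suppose $V(t_0,\cdot)$ were differentiable at every point of a segment parallel to the $w_3$ axis. The unique optimal trajectory would then vary continuously along the segment, because trajectories form a compact family and limits of optimal trajectories are optimal. We have just seen that this is impossible. Thus every such segment contains a point of nondifferentiability.

*Assertion 3).* The function $u=\nabla H(\sigma)$ is continuous for $t<0$. By Lemmas 3 and 4, $u_1=e^{i\theta}+o(1)$ uniformly in $\tau$, and $\theta\to\infty$. So $u$ has no limit at $t=0$. ∎

We return to the conditions of $(^{3})$. Let $\varphi$ be locally Lipschitz and continuously differentiable outside a closed null set $P$. Put

$$\mu(t)=\sup\{\varphi_t+\varphi_y(f+Gu)-f^0:\ (t,y)\notin P,\ u\in Q\},\qquad \bar\varphi=\inf_{(0,y)\notin P}\varphi(0,y).$$

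Suppose that $\mu$ is summable and $\bar\varphi$ is finite. For a fixed initial position outside $P$, the sufficient condition of $(^{3})$ holds for a minimizing sequence precisely when

$$V(t_0,y_0)=\bar\varphi-\varphi(t_0,y_0)-\int_{t_0}^0\mu(t)\,dt. \tag{21}$$

We say that $\varphi$ *verifies* the positions at which (21) holds.

**Corollary.** *For every problem in the theorem, the positions verified by one such function $\varphi$ form a nowhere dense subset of $O$. Countably many such functions verify only a meagre subset of $O$.*

**Proof.** The set $P$ is closed and nowhere dense, and both sides of (21) are continuous. If the verified positions were dense in an open subset of $O$, then (21) would hold throughout some ball in $O\setminus P$. In that ball $V$ would be differentiable in $y$, contrary to assertion 1). ∎

**Remark 2.** The corollary concerns verification for a family of initial positions. It does not exclude a function chosen for a single position. Nor does it conflict with verification by arbitrary Lipschitz functions $(^{17})$, or with notions of synthesis whose exceptional sets need not be closed $(^{18})$.

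## 6. A generalization and the limits of the result

The theorem holds, with five controls, in every dimension $n\ge6$. Add to (3) coordinates $y^*$ with $\dot y^*=0$, and leave them unchanged in (20). After perturbation their velocities are $O(\varepsilon^3)$ in $C^2$, and their adjoint variables are $s^2p^*$ with $p^*=O(\varepsilon^3)$. The comparison with (7), formula (8) and Lemma 3 are therefore unchanged.

In Lemma 5, take $|y^*|\le1$ initially and append $\varepsilon y^*$ and $p^*$ to $Y$. In (18) they satisfy closed equations with exponents 0 and 2. The two initial points have the same $y^*$, so the variation of $y^*$ is zero on $E_0$, and again $E_0\cap E_-=\{0\}$. The rest of the proof is the same.

The restrictions on the class of problems are used in an essential way. The absence of a terminal cost gives (6). The reduction (20) requires the dynamics to be affine in $u$ and the running cost to be independent of $u$. I do not claim that the density of singularities survives perturbations that leave this class. The argument also leaves open whether the same stable phenomenon occurs with fewer than five controls, or when $Q$ is a cube or a Euclidean ball.

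## REFERENCES CITED

1. V. F. Krotov, *Avtomatika i Telemekhanika*, **23**, No. 12, 1571 (1962).
2. V. G. Boltyanskii, *Izv. AN SSSR, Ser. Mat.*, **28**, No. 3, 481 (1964).
3. M. M. Khrustalev, On sufficient conditions for an absolute minimum, *Dokl. AN SSSR* (1967).
4. W. H. Fleming, *J. Differential Equations*, **5**, 515 (1969).
5. A. A. Agrachev, *Dokl. Math.*, **79**, No. 1, 45 (2009).
6. D. Barilari, F. Boarotto, *SIAM J. Control Optim.*, **56**, No. 2, 649 (2018).
7. A. Bressan, M. Mazzola, K. T. Nguyen, Generic uniqueness and conjugate points for optimal control problems, arXiv:2501.10572 (2025).
8. U. Boscain, B. Piccoli, *Optimal Syntheses for Control Systems on 2-D Manifolds*, Berlin, 2004.
9. F. Boarotto, M. Sigalotti, Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities, arXiv:1705.10055 (2017).
10. A. T. Fuller, *J. Electronics and Control*, **15**, 63 (1963).
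11. I. Kupka, The ubiquity of Fuller's phenomenon, in *Nonlinear Controllability and Optimal Control*, New York, 1990.
12. M. I. Zelikin, V. F. Borisov, *Theory of Chattering Control*, Boston, 1994.
13. M. I. Zelikin, L. V. Lokutsievskii, R. Hildebrand, *J. Math. Sci.*, **221**, 1 (2017).
14. A. A. Agrachev, Some open problems, arXiv:1304.2590 (2013).
15. M. Boldrin, L. Montrucchio, *J. Economic Theory*, **40**, 26 (1986).
16. A. Rényi, *Acta Math. Acad. Sci. Hungar.*, **8**, 477 (1957).
17. F. H. Clarke, R. B. Vinter, *SIAM J. Control Optim.*, **21**, 856 (1983).
18. B. Piccoli, H. J. Sussmann, *SIAM J. Control Optim.*, **39**, 359 (2000).
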